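# COUNTING WRONG SPINS: A SHORT PROOF OF THE MULTI-LABEL FIXED POINT IN THE HOPFIELD-RBM DUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A restricted Boltzmann machine (RBM) can be trained to name the patterns that make up a spurious state of the Hopfield model. Anonymous (2026) proved that the class averages of noisy examples are asymptotically stationary under this training, by bounding the mean update of one-step contrastive divergence at finite size. We prove that theorem in about a page. We replace the sampled visible configurations by the clean spurious state and pay for the replacement only where a spin is wrong. Three applications of Hoeffding's inequality and a one-line identity about tied votes then finish the proof. No hypothesis is added, and the bound improves. The leading constant falls from $20/r$ to $4/r$, where $r$ is the quality of the examples. For mixtures of $L$ patterns, the dataset term loses a prefactor $L$ and its exponent gains a factor $L$.

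## 1 INTRODUCTION

Besides the patterns it stores, the Hopfield model (Hopfield, 1982) has metastable states obtained by taking the majority of an odd number of them at each site (Amit et al., 1985). The model is equivalent to an RBM with one Gaussian hidden unit per pattern (Barra et al., 2012), so the constituents of such a *spurious state* can be written on the hidden layer as a set of labels. Anonymous (2026), called the *source paper* below, studies the resulting classification task when the patterns are known only through noisy examples. Its main theorem concerns one step of supervised contrastive divergence (CD-1; Hinton, 2002) started at the class averages of the examples. It bounds the mean update by four terms, due to temperature, dataset noise, mini-batch noise and finite size.

Two related results concern queries that are not mixtures. Leonelli et al. (2021) obtained asymptotic stationarity of the empirical averages when one pattern is presented at a time. Agliari et al. (2026) give a four-term finite-size bound for coupled RBMs in which each module sees a single pattern, and they treat mixed queries numerically. For mixtures, the only proof we know is that of the source paper. It uses Hoeffding's inequality and eight further lemmas. It computes the thermal average of the update exactly, in terms of hyperbolic tangents, and then expands that expression around the spurious state.

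This paper makes three contributions. **(i)** We show that the exact average and its expansion are unnecessary. A direct comparison reduces the drift to two single-spin error probabilities and one overlap. **(ii)** We obtain from this the full theorem with better constants (Theorem 1), using Hoeffding's inequality as the only external result. **(iii)** The comparison holds sample by sample, so it also bounds the mean absolute value of the update (Corollary 1). Section 2 states the results, Section 3 compares the two proofs and attributes their ingredients, and Appendix A contains the complete proof.

## 2 THE MODEL, THE UPDATE AND THE BOUND

The setting is that of the source paper. A *spin* is a random variable with values in $\{-1,+1\}$. The *archetypes* $\boldsymbol\xi^1,\dots,\boldsymbol\xi^K\in\{-1,+1\}^N$ have independent entries of mean zero. Fix an odd number $L=2k+1\le K$. A *tuple* is a set $A$ of $L$ labels. Its spurious state $\boldsymbol s=\boldsymbol s(A)$ and the mixture constant are

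$$
s_i:=\operatorname{sign}\Big(\sum_{\nu\in A}\xi_i^\nu\Big),\qquad c_L:=\binom{2k}{k}4^{-k}. \tag{1}
$$

**The examples and the weights.** An *example* of class $\mu$ is a copy of $\boldsymbol\xi^\mu$ in which each entry is flipped with probability $(1-r)/2$, where $r\in(0,1]$. All flips are independent of one another and of the archetypes. The weights are the rescaled class averages of $M$ examples per class,

$$
w_i^\mu=\bar\eta_i^\mu:=\frac1{rM}\sum_{a=1}^M\eta_i^{\mu,a}. \tag{2}
$$

Thus $|\bar\eta_i^\mu|\le1/r$. Given the archetypes, $\bar\eta_i^\mu$ has mean $\xi_i^\mu$ and variance $\rho:=(1-r^2)/(Mr^2)$.

**The training set.** Each item $p$ bears a prescribed tuple $A$ and a *query* $\hat\eta_i^p:=\operatorname{sign}\big(\sum_{\nu\in A}\eta_i^{\nu,p}\big)$, made from fresh examples. There are $T$ distinct tuples in the training set. Each is borne by at least $B$ items, where $B$ is odd. The reliability of a query will be measured by

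$$
\vartheta:=r\,\mathbb P(V=V')>0,\qquad V,V'\ \text{independent } \mathrm{Bin}\big(k,\tfrac{1-r}2\big). \tag{3}
$$

**The learning step.** Supervised CD-1 draws an item, reads its tuple $A$, and draws a mini-batch $\mathcal B$ of $B$ distinct items bearing $A$. These draws use the labels only. The visible layer is clamped to the *cue* $\boldsymbol\sigma'$ and the hidden layer to the label code $\hat{\boldsymbol z}$:

$$
\sigma_i':=\operatorname{sign}\Big(\sum_{p\in\mathcal B}\hat\eta_i^p\Big),\qquad \hat z_\mu:=\sqrt N\,\hat g_\mu,\qquad \hat g_\mu:=c_L\mathbf 1\{\mu\in A\}. \tag{4}
$$

Given the data and these draws, the *reconstruction* $\boldsymbol\sigma''$ is sampled site by site at inverse temperature $\beta$:

$$
\sigma_i''=\pm1\ \text{ with probability }\ \frac1{1+e^{\mp2\beta h_i}},\qquad h_i:=c_L\sum_{\nu\in A}w_i^\nu. \tag{5}
$$

The hidden layer is then resampled with independent noise $\zeta_\mu\sim\mathcal N(0,\beta^{-1})$, and the weights are updated at learning rate $\epsilon>0$:

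$$
z_\mu'':=\frac1{\sqrt N}\sum_{j=1}^Nw_j^\mu\sigma_j''+\zeta_\mu,\qquad 
\Delta w_i^\mu:=\frac{\epsilon\beta}{\sqrt N}\big(\sigma_i'\hat z_\mu-\sigma_i''z_\mu''\big). \tag{6}
$$

In the statements below, $\mathbb E$ averages over the examples and the algorithm, with the archetypes held fixed. The weights are a *fixed point in mean* if $\mathbb E[\Delta w_i^\mu]=0$ for all $i$ and $\mu$.

**Theorem 1.** *Let $\boldsymbol w=\bar{\boldsymbol\eta}$. For all $N,M\ge1$ and $\beta,\gamma>0$, with probability at least $1-2KTe^{-N\gamma^2/2}$ over the archetypes,*

$$
\max_{i,\mu}\big|\mathbb E[\Delta w_i^\mu]\big|\le\epsilon\beta\Big[\inf_{\theta\in(0,1)}\frac4r\big(\underbrace{e^{-2(1-\theta)\beta c_L}}_{\text{thermal}}+\underbrace{e^{-Mr^2\theta^2/(2L)}}_{\text{dataset}}\big)+\underbrace{2e^{-B\vartheta^2/2}}_{\text{mini-batch}}+\underbrace{\gamma}_{\text{finite size}}\Big]. \tag{7}
$$

*For $\gamma=\sqrt{2\ln(2KTN)/N}$ the probability is at least $1-1/N$. With this choice, $r$ and $L$ fixed and $\epsilon\beta$ bounded, the right-hand side tends to zero as $\beta,M,B,N\to\infty$ with $\ln(KT)=o(N)$, jointly or in any order. In this limit $\bar{\boldsymbol\eta}$ is a fixed point in mean.*

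**Remark 1.** This contains Theorem 1 of the source paper. That theorem assumes $N\ge4$ and has the same confidence level and the same last two terms. Under the infimum it has

$$
\frac{20}r\Big(e^{-2(1-\theta)\beta c_L}+L\,e^{-c_1(\theta)/\rho}\Big),\qquad c_1(\theta):=\frac{(1-r^2)\theta^2}{2L^2}.
$$

Since $c_1(\theta)/\rho=Mr^2\theta^2/(2L^2)$, this exceeds the corresponding expression in (7) for every $\theta$. At $r=1$ the ratio is read after cancelling $1-r^2$. Boundedness of $\epsilon\beta$ is not a new condition: Algorithm 1 of the source paper requires $\epsilon\beta\ll1$, and its bound carries the same prefactor.

**Corollary 1.** *With the same probability, (7) holds with $\mathbb E|\Delta w_i^\mu|$ in place of $|\mathbb E[\Delta w_i^\mu]|$, provided $(\sqrt\rho+\beta^{-1/2})/\sqrt N$ is added inside the bracket.*

**Remark 2.** The source paper describes the fluctuations of an update as staying of order one when its mean vanishes (its Remark 4). Corollary 1 shows that, in the limit of Theorem 1, each individual entry of $\Delta\boldsymbol w/(\epsilon\beta)$ tends to zero in mean absolute value.

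## 3 WHAT THE COMPARISON SAVES

The cue and the reconstruction are both noisy copies of $\boldsymbol s$. If both were exact, the mean update for the tuple $A$ would be $\epsilon\beta\,s_i(\hat g_\mu-m_\mu)$, where $m_\mu$ is the overlap of $\boldsymbol s$ with $\boldsymbol\xi^\mu$. Each term of the update involves at most two visible spins, so the cost of assuming exactness is controlled by the probability that a single spin is wrong. The table lists the effect on the earlier proof, with lemma numbers referring to the source paper.

| Task | Source paper | Here |
|---|---|---|
| Negative phase | Exact thermal average (Lemma 7), error of the hyperbolic tangent (Lemma 9), a diagonal correction, and a four-term expansion estimated term by term | One substitution, with no separate case $j=i$ and no use of independence between reconstructed spins |
| Noise in the weights | Concentration of each weight (Lemma 4), then a joint event and a union bound over the tuple (Lemma 8) | One tail bound for the whole field |
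| The constants $c_L$ and $\vartheta$ | Two separate computations (Lemmas 1 and 5) | One identity, used twice |

The first row removes the central calculation of the earlier proof, and with it the condition $N\ge4$. The second row accounts for both gains in $L$.

Several ingredients are not new. We keep from the source paper the splitting of the margin by $\theta$, the reduction of a query to the narrowest majority, and the use of Hoeffding's inequality for the mini-batch and the overlaps. The mini-batch estimate is the usual quantitative form of Condorcet's jury theorem. Lemma 9 of the source paper also records a bound on the probability of a wrong reconstructed spin, although its proof of the theorem does not use that bound. Agliari et al. (2026) likewise interpret their thermal and dataset terms as error probabilities.

Our substitution is an instance of the standard coupling inequality (Lindvall, 1992). Bounds involving variation distance have been applied to a different question about contrastive divergence, its bias, by Fischer & Igel (2011). The identity for ties is the classical observation that a voter is decisive exactly when the others are tied (see O'Donnell, 2014, Chapter 2).

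## 4 CONCLUSION

Stationarity of the class averages follows from three facts: the cue is rarely wrong at a given site, the reconstruction is rarely wrong at a given site, and the overlaps of a spurious state are close to the label amplitudes $\hat g_\mu$. Each is a tail bound for a sum of independent spins. Like the original theorem, the result concerns a single update with Rademacher archetypes. It does not address convergence of training or the measured signals studied in the source paper.

## A PROOFS

This appendix uses only the definitions (1)–(6) and the two facts below.

### A.1 AUXILIARY RESULTS

**Lemma 1** (Hoeffding, 1963, Theorem 2). *Let $S$ be a sum of $n$ independent spins, not necessarily identically distributed, and let $t>0$. Then $\mathbb P(S\le\mathbb ES-t)$ and $\mathbb P(S\ge\mathbb ES+t)$ are each at most $e^{-t^2/(2n)}$.*

**Lemma 2** (Ties). *Let $Y$ take even integer values and have the same law as $-Y$. If $X$ is a spin independent of $Y$, then $\mathbb E[\operatorname{sign}(X+Y)]=\mathbb E[X]\,\mathbb P(Y=0)$.*

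*Proof.* Take expectations in $\operatorname{sign}(X+Y)=\operatorname{sign}(Y)+X\mathbf 1\{Y=0\}$, where $\operatorname{sign}(0):=0$. □

### A.2 PROOF OF THE THEOREM AND OF THE COROLLARY

*Proof of Theorem 1.* In Steps 1–3 we fix the archetypes, the tuple $A$ and the indices in the mini-batch. The draws use the labels only, so this conditioning leaves the law of the flips unchanged. Put

$$
m_\mu:=\frac1N\sum_{j=1}^N\xi_j^\mu s_j,\qquad q':=\max_j\mathbb P(\sigma_j'\ne s_j),\qquad q'':=\max_j\mathbb P(\sigma_j''\ne s_j).
$$

*Step 1: the substitution.* Since $\zeta_\mu$ is centred and independent of $\boldsymbol\sigma''$, (6) gives

$$
\frac{\mathbb E[\Delta w_i^\mu]}{\epsilon\beta}=\mathbb E\Big[\hat g_\mu\sigma_i'-\frac1N\sum_{j=1}^N\bar\eta_j^\mu\sigma_i''\sigma_j''\Big].
$$

Replace both $\boldsymbol\sigma'$ and $\boldsymbol\sigma''$ by $\boldsymbol s$. The right-hand side becomes $s_i(\hat g_\mu-m_\mu)$, because $\mathbb E\bar\eta_j^\mu=\xi_j^\mu$. The term $\hat g_\mu\sigma_i'$ changes by at most $2$, and only if $\sigma_i'\ne s_i$. Each term $\bar\eta_j^\mu\sigma_i''\sigma_j''$ changes by at most $2/r$, and only if $\sigma_i''\ne s_i$ or $\sigma_j''\ne s_j$. Hence

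$$
\frac{|\mathbb E[\Delta w_i^\mu]|}{\epsilon\beta}\le\frac4r\,q''+2q'+|m_\mu-\hat g_\mu|. \tag{8}
$$

*Step 2: the reconstruction.* Fix $j$ and $\theta\in(0,1)$, and let $H:=s_j\sum_{\nu\in A}\bar\eta_j^\nu$. Given the examples, (5) says that $\sigma_j''\ne s_j$ with probability $(1+e^{2\beta c_LH})^{-1}$. This is at most $e^{-2(1-\theta)\beta c_L}$ unless $H\le1-\theta$. Now $rMH$ is a sum of $LM$ independent spins, and $\mathbb EH=|\sum_{\nu\in A}\xi_j^\nu|\ge1$ because $L$ is odd. Bounding $\mathbb P(H\le1-\theta)$ by Lemma 1 with $t=rM\theta$, we get

$$
q''\le e^{-2(1-\theta)\beta c_L}+e^{-Mr^2\theta^2/(2L)}. \tag{9}
$$

*Step 3: the cue.* For $p\in\mathcal B$, the spin $s_j\hat\eta_j^p$ is the majority of the $2k+1$ independent spins $s_j\eta_j^{\nu,p}$, $\nu\in A$. These have means $\pm r$, and by (1) at least $k+1$ have mean $+r$. Keep $k+1$ such spins and set the means of the other $k$ to $-r$. This cannot raise the expected majority, since a spin of mean $b$ can be realised as $\operatorname{sign}(b-U)$ with $U$ uniform on $[-1,1]$, which is non-decreasing in $b$.

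The modified sum has the law of $X+(k-2V)-(k-2V')$, with $V,V'$ as in (3) and $X$ an independent spin of mean $r$. Lemma 2 with $Y=2(V'-V)$ therefore gives $\mathbb E[s_j\hat\eta_j^p]\ge\vartheta$. The cue is wrong at $j$ exactly when the $B$ independent spins $s_j\hat\eta_j^p$ have a negative sum. By Lemma 1 with $t=B\vartheta$,

$$
q'\le e^{-B\vartheta^2/2}. \tag{10}
$$

*Step 4: the overlaps.* Now let the archetypes be random. For fixed $A$ and $\mu$, the spins $\xi_j^\mu s_j$, $j=1,\dots,N$, are independent, and we claim that their mean is $\hat g_\mu$. If $\mu\notin A$, the mean is zero by independence. If $\mu\in A$, then $\xi_j^\mu s_j=\operatorname{sign}(1+Y)$, where $Y=\sum_{\nu\in A\setminus\{\mu\}}\xi_j^\mu\xi_j^\nu$ is a sum of $2k$ independent centred spins. Lemma 2 gives the mean $\mathbb P(Y=0)=c_L$. So Lemma 1 with $t=N\gamma$, and a union bound over the $KT$ pairs $(\mu,A)$, show that

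$$
\max_{\mu,A}|m_\mu-\hat g_\mu|\le\gamma\qquad\text{with probability at least }1-2KTe^{-N\gamma^2/2}. \tag{11}
$$

On this event, insert (9), (10) and (11) into (8). The resulting bound holds for every $\theta$ and does not depend on $i$, $\mu$, the tuple or the mini-batch. Averaging over the last two and taking the infimum over $\theta$ proves (7).

Finally, $\gamma=\sqrt{2\ln(2KTN)/N}$ gives $2KTe^{-N\gamma^2/2}=1/N$, and this $\gamma$ tends to zero when $\ln(KT)=o(N)$. At $\theta=1/2$ and fixed $r,L$, the other three terms depend only on $\beta$, $M$ and $B$ respectively, and each tends to zero as its parameter grows. The limits can therefore be taken jointly or in any order. □

*Proof of Corollary 1.* Condition as in Steps 1–3. The substitution of Step 1 was bounded sample by sample, so

$$
\frac{\Delta w_i^\mu}{\epsilon\beta}=s_i(\hat g_\mu-m_\mu)+R-\frac{s_i}N\sum_{j=1}^N(\bar\eta_j^\mu-\xi_j^\mu)s_j-\frac{\sigma_i''\zeta_\mu}{\sqrt N},\qquad \mathbb E|R|\le\frac4r\,q''+2q'.
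$$

The last two terms of the decomposition have second moments $\rho/N$ and $1/(\beta N)$. By the Cauchy–Schwarz inequality, their mean absolute values sum to at most $(\sqrt\rho+\beta^{-1/2})/\sqrt N$. Conclude with (9), (10) and (11) as before. □
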